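# Virtual arc consistency and refutation paths in tractable finite-valued CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Virtual arc consistency (VAC) applies classical arc consistency to the zero-cost tuples of a valued constraint satisfaction problem. When the cost functions are submodular, it certifies that the lower bound $c_\varnothing$ is optimal. We prove that this property characterizes the tractable side of the Thapper–Živný dichotomy. A finite set of finite-valued cost functions on a finite domain is on that side if and only if every VAC instance built from functions it expresses has optimum $c_\varnothing$.

For these languages we prove more: whenever $c_\varnothing$ is not optimal, a single path in an implication graph shows it. Hence, for each fixed tractable language, one maximum flow computation on a graph of linear size closes a constant fraction of the initial gap and gives a constant-factor approximation. An exact optimum can be read from the support of one optimal solution of the basic linear program.

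The proof has two parts. The optimal solutions of a tractable finite-valued language, restricted to its core, are preserved by a majority operation. Next, every unsatisfiable classical CSP with a majority polymorphism and idempotent symmetric polymorphisms of all arities is refuted by a path. The results concern instances whose cost functions are expressible in the language, and can fail after arbitrary cost shifts.

*Keywords:* valued constraint satisfaction, soft arc consistency, submodularity, majority polymorphism, caterpillar duality, maximum flow

## 1. Introduction

Exact solvers for the valued constraint satisfaction problem (VCSP) rely on lower bounds obtained by moving costs between local cost functions. Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner [8] describe two ways of doing this. Optimal soft arc consistency (OSAC) solves a linear program. Virtual arc consistency (VAC) is much cheaper: it runs classical arc consistency on the CSP Bool($P$) formed by the zero-cost tuples of the instance $P$. They prove that a VAC instance with submodular cost functions has a solution whose cost equals the lower bound $c_\varnothing$.

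The reach of the linear program is now understood. It solves every finite-valued language that is not NP-hard [15, 19]. These languages extend well beyond submodular functions, and they are described only by an abstract condition, the existence of symmetric fractional polymorphisms. This condition does not obviously help arc consistency, since some classical CSPs with symmetric polymorphisms of all arities are not solved by it [11]. So is the success of the VAC test a feature of submodularity, or of tractability itself?

We show that, for finite costs, it is a feature of tractability. For a finite language $\Gamma$, the following are equivalent (Theorem 6.2), where instances may use any cost functions expressible in $\Gamma$:

1. $\Gamma$ is on the tractable side of the dichotomy of [19].
2. Whenever $c_\varnothing$ is not optimal, Bool($P$) is refuted by one chain of implications of the form $x_i\in B\Rightarrow x_j\in B'$.
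3. Every VAC instance has optimum $c_\varnothing$.

A general arc consistency refutation branches, and the VAC algorithm must then divide costs among the branches. A chain needs no such division, and many chains can be used together by computing a flow. For every fixed tractable language, this gives a max-flow min-cut theorem up to a constant factor (Theorem 6.5). We also obtain an exact rounding rule that uses only the support of an optimal solution of the linear program (Corollary 6.4). It replaces the repeated linear programming used for self-reduction in [15].

Flow bounds are well known for particular classes. These include quadratic pseudo-Boolean functions [5], basic $k$-submodular functions [14], and sums of submodular functions of bounded arity [2], for which they give exact algorithms for the relevant minimization problem or relaxation. Statement 3 is also immediate when optimal solutions are preserved by a semilattice operation, as in many examples in [15]. Our contribution is to cover every tractable finite-valued language.

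The proof rests on two algebraic results. Theorem 4.4 gives a majority operation on optimal solutions. The closest earlier result is that of Dalmau, Krokhin and Manokaran [11], who show that constant-factor approximability forces a near-unanimity operation of some arity, unless P = NP. Arity three is essential here, as Section 7.1 shows.

Theorem 5.1 says that a majority operation and symmetric operations together imply what Carvalho, Dalmau and Krokhin [6] call *caterpillar duality*. They proved the converse for cores. Majority alone was known to give the weaker bounded pathwidth duality [9], and Loten and Tardif [18] obtained caterpillar obstructions from majority under the stronger assumption of finite duality. The passage from caterpillar duality to constant-factor approximation is known [10, 17]. We also use the notion of absorption, due to Barto and Kozik [4].

Section 2 gives the definitions and Section 3 introduces refutation paths. Sections 4 and 5 prove the two algebraic results, and Section 6 applies them to valued constraints. Section 7 gives examples that mark the limits of the results.

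## 2. Valued constraint satisfaction

Fix a finite domain $D$ of size $d$.

**Definition 2.1.** A *VCSP* $P$ consists of variables $1,\dots,n$, a constant $c_\varnothing$, and a list of $e$ cost functions. Each cost function depends on a non-empty set of variables, its *scope*, and takes non-negative rational values. Scopes may coincide. The cost of an assignment is $c_\varnothing$ plus the sum of the cost functions, and its minimum is $\mathrm{opt}(P)$.

A *SAC transformation* adds a sum of unary functions to each cost function and adjusts $c_\varnothing$, so that all costs remain non-negative and every assignment keeps its total cost. The resulting $c_\varnothing$ is a lower bound on $\mathrm{opt}(P)$.

For a relation $R$, write $\pi_kR$ for its projection on position $k$.

**Definition 2.2** (Cooper et al. [8]). Bool($P$) is the CSP obtained by replacing each cost function by the set of its zero-cost tuples. $P$ is *virtual arc consistent* (VAC) if the arc consistency closure of Bool($P$) is non-empty.

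Equivalently, there are non-empty sets $S_i\subseteq D$ such that each constraint $\langle(i_1,\dots,i_r),R\rangle$ has a subset $R'\subseteq R$ with $\pi_kR'=S_{i_k}$ for all $k$. We call such a family $(S_i)$ *supported*.

### 2.1. Tractable languages

A *language* $\Gamma$ is a finite set of functions $D^r\to\mathbb Q_{\ge0}$, of various arities $r$. A *$\Gamma$-sum* is a combination, with non-negative rational weights, of functions of $\Gamma$ applied to variables that need not be distinct. A function is *expressible* if, up to an additive constant, it is obtained by minimizing a $\Gamma$-sum over some of its variables. A VCSP is *over $\Gamma$* if all its cost functions are expressible.

An *optimal relation* is the set of minimizers of an expressible function. Each optimal relation is a projection of the set of minimizers of a $\Gamma$-sum. Let $\mathcal C(\Gamma)$ be the set of operations $D^k\to D$ that, applied componentwise, preserve every optimal relation. It contains the projections and is closed under composition.

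An operation $h$ is *symmetric* if it is invariant under permutations of its arguments, and *idempotent* if $h(a,\dots,a)=a$. A *majority* operation satisfies $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$.

A *fractional polymorphism* of $\Gamma$ is a probability distribution on $k$-ary operations $h$ such that
$$\mathbb E_h\,f\big(h(x^1,\dots,x^k)\big)\le\frac1k\sum_{j=1}^k f(x^j)$$
for all $f\in\Gamma$ and all tuples $x^1,\dots,x^k$. It is symmetric if every operation in its support is symmetric. We use the following known results.

**Theorem 2.3.** *Let $\Gamma$ be a language.*

1. [19] *If $\Gamma$ has no binary symmetric fractional polymorphism, then minimizing $\Gamma$-sums is NP-hard.*
2. [15] *If the support of some fractional polymorphism of $\Gamma$ contains a binary symmetric operation, then $\Gamma$ has symmetric fractional polymorphisms of all arities, and $\Gamma$-sums can be minimized by linear programming.*
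3. [20] *An operation belongs to $\mathcal C(\Gamma)$ if and only if it lies in the support of a fractional polymorphism of $\Gamma$.*

We call $\Gamma$ *tractable* if it has a binary symmetric fractional polymorphism. With this definition, none of our results needs a complexity assumption.

## 3. Refutation paths

In a classical CSP we allow a variable to occur several times in a scope.

**Definition 3.1.** The *implication graph* of a CSP on $D$ has a vertex $(i,B)$ for every variable $i$ and every $B\subseteq D$. All vertices $(i,D)$ are merged into a *source*, and all vertices $(i,\emptyset)$ into a *sink*.

A constraint $\langle(i_1,\dots,i_r),R\rangle$ *owns* an edge $(i_k,B)\to(i_l,B')$ whenever every $t\in R$ with $t_k\in B$ has $t_l\in B'$. The positions $k$ and $l$ may be equal. A *refutation path* is a directed path from the source to the sink.

**Lemma 3.2.** *A CSP with a supported family has no refutation path.*

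**Proof:** The property $S_i\subseteq B$ holds at the source, passes along every edge, and fails at the sink. ∎

In particular, a CSP with a solution has no refutation path.

Now let $P$ be a VCSP with arities at most $r$, and discard any cost function that is identically zero. Each constraint of Bool($P$) owns at most $\kappa=r^24^d$ edges. Let $\delta_c$ be the smallest non-zero value of the cost function $c$, and give capacity $\delta_c/\kappa$ to each edge it owns. Write $\lambda(P)$ for the value of a maximum flow from the source to the sink.

**Lemma 3.3.** *A maximum flow gives a SAC transformation that increases $c_\varnothing$ by $\lambda(P)$.*

**Proof:** For each edge $(i,B)\to(j,B')$ carrying flow $y$, subtract
$$y\,\big([x_i\in B]-[x_j\in B']\big)$$
from the cost function $c$ that owns it, where brackets denote indicators. On a zero-cost tuple of $c$, no such term is positive. On any other tuple, the terms sum to at most $\delta_c$. Costs therefore remain non-negative.

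By flow conservation, the sum of all subtracted terms is the constant $\lambda(P)$. We add this constant to $c_\varnothing$. ∎

This construction applies to any VCSP and uses no knowledge of its language. In general $\lambda(P)$ may be zero although $P$ is not VAC. We shall see that this cannot happen over a tractable language.

## 4. A majority operation on optimal solutions

We begin with two standard devices, the indicator problem and the reduction to a core (see [16, 19]).

**Lemma 4.1.** *For every language $\Gamma$ and every $k$, there is a $\Gamma$-sum $H_k$, with variables indexed by $D^k$, whose minimizers are exactly the $k$-ary operations of $\mathcal C(\Gamma)$.*

**Proof:** An assignment is an operation $h:D^k\to D$. For each $k$-ary $g\notin\mathcal C(\Gamma)$, choose a $\Gamma$-sum $F_g$ and minimizers $z_g^1,\dots,z_g^k$ whose image under $g$ is not a minimizer. Put $H_k(h)=\sum_gF_g(h(z_g^1,\dots,z_g^k))$. Members of $\mathcal C(\Gamma)$ minimize every term, and any other operation fails to minimize its own term. ∎

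For the rest of this section, $\Gamma$ is tractable. Choose a unary $\eta\in\mathcal C(\Gamma)$ whose image $A$ is as small as possible. Replacing $\eta$ by a power, we may assume that it fixes $A$ pointwise. Let $\Gamma_A$ be the restriction of $\Gamma$ to $A$, which is called its *core*.

For a $\Gamma$-sum $F$, the minimizers of its restriction to $A$ form the set $\eta(\arg\min F)\subseteq\arg\min F$. This has two consequences.

- If $h\in\mathcal C(\Gamma)$, then the restriction of $\eta\circ h$ to $A$ lies in $\mathcal C(\Gamma_A)$. By Theorem 2.3, $\mathcal C(\Gamma_A)$ contains symmetric operations of all arities.
- If $h\in\mathcal C(\Gamma_A)$ is unary, then $h\circ\eta\in\mathcal C(\Gamma)$. By minimality of $A$, the unary members of $\mathcal C(\Gamma_A)$ form a group of permutations.

For $h\in\mathcal C(\Gamma_A)$, put $\hat h(a)=h(a,\dots,a)$. Then $\hat h^{-1}\circ h$ is an idempotent member of $\mathcal C(\Gamma_A)$, and it is symmetric if $h$ is.

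Let $\mathbf A$ be the algebra on $A$ whose operations are all the idempotent members of $\mathcal C(\Gamma_A)$. Call a relation *closed* if these operations preserve it. Singletons are closed, as are products, intersections and projections of closed relations. In this section $H_k$ refers to $\Gamma_A$.

**Lemma 4.2.** *There are functions $u_a:A\to\mathbb Q_{\ge0}$, for $a\in A$, with the following properties. Each $u_a$ vanishes exactly at $a$. If $R$ is closed and $F$ is a non-negative rational combination of terms $u_a(x_i)$, then the minimizers of $F$ within $R$ form a closed relation.*

**Proof:** We first prove the last assertion when $F$ is a $\Gamma_A$-sum. Let $x^1,\dots,x^k$ minimize $F$ within $R$. For large $M$, the minimizers of the $\Gamma_A$-sum
$$h\longmapsto M\,H_k(h)+F\big(h(x^1,\dots,x^k)\big)$$
are those $h\in\mathcal C(\Gamma_A)$ that make the second term smallest. Call this set $\mathcal M$. It is preserved by $\mathcal C(\Gamma_A)$.

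If $h\in\mathcal M$, then $\hat h^{-1}\circ h\in\mathcal M$. This operation is idempotent, so it maps $x^1,\dots,x^k$ into $R$. The second term is therefore at least $\min_RF$ on $\mathcal M$. The projections attain this value, so they belong to $\mathcal M$.

Applying any $k$-ary operation $g$ of $\mathbf A$ to the projections shows that $g\in\mathcal M$. Thus $g(x^1,\dots,x^k)$ minimizes $F$ within $R$.

Now let $\mathrm{id}_{a\to x}$ send $a$ to $x$ and fix all other values. Define
$$u_a(x)=H_1(\mathrm{id}_{a\to x})-H_1(\mathrm{id}).$$
For $x\ne a$ the map $\mathrm{id}_{a\to x}$ is not a permutation, so $u_a(x)>0$. Up to a constant, a non-negative combination of terms $u_a(x_i)$ on $R$ is a $\Gamma_A$-sum on the closed relation $R\times\{\mathrm{id}\}$. The first part applies. ∎

**Lemma 4.3.** *If a closed set $S\subseteq A$ meets both a set $B$ and its complement, then $S$ contains a closed pair $\{a,b\}$ with $a\in B$ and $b\notin B$.*

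**Proof:** We may take $S$ minimal among closed sets meeting both sides. Pick $a\in S\cap B$ and $b\in S\setminus B$, and put $v_\theta=(1-\theta)u_a+\theta u_b$. The quantity
$$\min_{S\cap B}v_\theta-\min_{S\setminus B}v_\theta$$
is continuous and piecewise linear in $\theta$, with rational coefficients. It is negative at $0$ and positive at $1$, so it vanishes at some rational $\theta\in(0,1)$.

For this $\theta$, the minimizers of $v_\theta$ within $S$ form a closed set meeting both sides. By minimality, $v_\theta$ is constant on $S$. Hence $b$ is the unique maximizer of $u_a$ on $S$, and $a$ is the unique maximizer of $u_b$ on $S$. Since $a$ and $b$ were chosen independently, $S=\{a,b\}$. ∎

**Theorem 4.4.** *If $\Gamma$ is tractable, then $\mathbf A$ has a majority operation.*

**Proof:** By the Baker–Pixley theorem [3], a finite algebra has a majority term operation if and only if every closed relation is determined by its projections on at most two positions.

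Suppose this fails. Take a closed relation of least arity that omits a tuple all of whose binary projections it allows. It then allows every proper projection of that tuple. Fixing all positions but three gives a closed ternary relation $R$ with a *critical* tuple: a tuple $(a,b,c)\notin R$ that can be moved into $R$ by changing any one chosen position.

Consider the closed set
$$S=\{x:\exists z\ (x,b,z)\in R\}\cap\{x:\exists y\ (x,y,c)\in R\}$$
and its non-empty subset $B=\{x:(x,b,c)\in R\}$. We have $a\in S\setminus B$. Lemma 4.3 gives a closed pair $\{a_0,a_1\}\subseteq S$ with $a_0\notin B$ and $a_1\in B$. Restrict the first position of $R$ to this pair. The tuple $(a_0,b,c)$ is critical for the restricted relation.

Repeat this for the other two positions, and name the values of each pair $0$ and $1$. We obtain a closed relation on three closed pairs that contains $100$, $010$ and $001$, but not $000$. A positive combination of the functions of Lemma 4.2 counts the ones in a tuple. Hence $\{100,010,001\}$ is closed.

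Let $g$ be a binary symmetric operation of $\mathbf A$. In two of the three positions, say the first two, $g(0,1)$ has the same name. Then $g(100,010)$ is $000$ or $110$, a contradiction. ∎

## 5. Classical constraints refuted by paths

In this section $\mathbf A$ is any finite algebra whose operations are idempotent and include a majority operation $m$ and symmetric operations of all arities. Closed relations are defined as before. We prove the following.

**Theorem 5.1.** *A CSP on $A$ whose relations are closed has a solution if and only if it has no refutation path.*

The plan is to shrink the domains to singletons without ever creating a refutation. The difficult step is ordinary arc consistency pruning. After a domain has been pruned, a path may use that fact at every visit to the variable, whereas beforehand it would have needed a side branch each time.

For a relation $R\subseteq S\times S'$, write $R(B)$ for the image of $B$, $R^{-1}$ for the converse, and $\mathrm{dom}\,R=\pi_1R$. The composition $R\circ R'$ applies $R$ first. We call $R$ *total* if $\mathrm{dom}\,R=S$, and *subdirect* if $R$ and $R^{-1}$ are both total.

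### 5.1. Absorbing sets

A closed subset $K$ of a closed set $S$ is *absorbing in $S$* if $m(a,b,c)\in K$ whenever $a,b,c\in S$ and at least two of the three arguments lie in $K$. The empty set and singletons are absorbing. If $S'\subseteq S$ is closed, then $K\cap S'$ is absorbing in $S'$. We need two further standard facts.

**Lemma 5.2.**

1. *If $R$ is a closed binary relation, then each set $R(a)$ is absorbing in $\pi_2R$.*
2. *Non-empty absorbing subsets of $S$ that meet pairwise have a common element.*

**Proof:** For the first claim, apply $m$ to tuples $(a,b),(a,b'),(a',b'')$ of $R$, in any order. For the second, use induction on the number of sets. Given at least three sets, choose $x_j$ in all sets except possibly the $j$th, for $j=1,2,3$. Then $m(x_1,x_2,x_3)$ lies in all of them. ∎

The next lemma is the only place in this section where the symmetric operations are used.

**Lemma 5.3.** *If $S$ is closed and $|S|>1$, then $S$ has a proper non-empty absorbing subset $K$ such that every closed subdirect $W\subseteq S\times S$ meets $K\times K$.*

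**Proof:** Let $Q$ be the quotient of $S$ by a maximal proper congruence. It suffices to find $K$ in $Q$ and take its preimage. Lemma 5.2 holds in $Q$ with the same proof.

*Case 1: some closed subdirect $R\subsetneq Q\times Q$ has $C=\{c:R(c)=Q\}\neq\emptyset$.* Let $g$ be a binary symmetric operation. We find a value $y$ and a proper absorbing set $K\supseteq g(y,Q)$.

The set $C=\bigcap_qR^{-1}(q)$ is proper and absorbing. If $g(C,Q)\subseteq C$, take $K=C$ and any $y\in C$. Otherwise, choose $c\in C$ and $x\in Q$ with $g(c,x)\notin C$. Take $K=R(g(c,x))$ and any $y\in R(x)$. For each $q$, applying $g$ to $(c,q)$ and $(x,y)$ gives $g(q,y)\in K$.

A subdirect $W$ contains tuples $(y,p)$ and $(q,y)$. Their image under $g$ lies in $W\cap(K\times K)$.

*Case 2: there is no such relation.* Suppose $R$ is closed and subdirect, and $R\circ R^{-1}=Q\times Q$. Then the sets $R(x)$ meet pairwise, so they have a common element. The case assumption, applied to $R^{-1}$, gives $R=Q\times Q$.

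Let $W$ be closed and subdirect, and put $T=W\circ W^{-1}$. If $T$ is equality, then $W$ is the graph of an automorphism. Otherwise the transitive closure of $T$ is a congruence other than equality, so $T^{2^k}=Q\times Q$ for some $k$. Repeated use of the preceding paragraph gives $T=Q\times Q$, and then $W=Q\times Q$.

Apply a symmetric operation of arity $|Q|$ to a list of all elements of $Q$. The result $c$ is fixed by every automorphism, so $K=\{c\}$ works. ∎

### 5.2. Walk consistency

**Definition 5.4.** A *network* has finitely many variables $i$, with non-empty closed domains $S_i\subseteq A$, and finitely many arcs. An arc from $i$ to $j$ carries a closed relation $R\subseteq S_i\times S_j$, and is paired with a reverse arc carrying $R^{-1}$. Loops and parallel arcs are allowed. A solution is an assignment satisfying all arcs.

The network is *tame* if, for every such arc and every $a\in S_i$, the set $R(a)$ is absorbing in $S_j$.

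The relation of a walk is the composition of the relations of its arcs. For a walk of length zero it is equality on the domain. The network is *walk consistent* if every walk has a non-empty relation.

Restricting a domain to a non-empty closed subset, and the incident relations with it, preserves tameness.

The *unfolding* of a walk is the path-shaped network with a fresh copy of a variable for each visit, and a copy of an arc for each step. An unfolding of a walk in a tame network is tame. Each walk in the unfolding has the same relation as a walk in the original network.

**Lemma 5.5.** *Consider a tame network that is a path on variables $0,\dots,n$. Let $Z$ be a non-empty set of variables, and let $K_p$ be absorbing in $S_p$ for each $p\in Z$. Suppose that, for all $p,q\in Z$, the relation of every walk from $p$ to $q$ meets $K_p\times K_q$. Then there is a solution $x$ with $x_p\in K_p$ for all $p\in Z$.*

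**Proof:** For $p\le s$, let $W_{ps}$ be the relation of the direct walk from $p$ to $s$, and put $E_{ps}=\mathrm{dom}\,W_{ps}$. These sets decrease as $s$ grows, and $E_{pp}=S_p$.

Say that $U\subseteq S_p$ has *depth* $s$ if it is an absorbing subset of $E_{ps}$. Write $U^t=W_{pt}^{-1}(W_{pt}(U))$. We establish three facts.

(a) *If $U\subseteq S_{p+1}$ has depth $s$, then so does its image in $S_p$.*

The image lies in $E_{ps}$. Two of its elements have neighbors in $U$, and any third element of $E_{ps}$ has a neighbor in $E_{p+1,s}$. Apply $m$ to these three pairs.

(b) *If $U\subseteq S_p$ has depth $s\le t$, then $U^t$ has depth $t$.*

Clearly $U^t\subseteq E_{pt}$. Take $a,a'\in U^t$ and $a''\in E_{pt}$. There are $q,q'\in U$ and $z,z',z''$ such that $W_{pt}$ contains $(a,z)$, $(q,z)$, $(a',z')$, $(q',z')$ and $(a'',z'')$. Then $m(a,a',a'')$ and $m(q,q',a'')\in U$ are both related to $m(z,z',z'')$. The other argument orders are the same.

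(c) *Let $U,V\subseteq S_p$ have depths $s\le s'$, respectively. If $U$ meets $V$ and meets $V^t$ for every $t>s'$, then $U\cap V\cap E_{pn}\ne\emptyset$.*

We show that $U\cap V\cap E_{pt}\neq\emptyset$ for $t=s',\dots,n$. For $t=s'$ this follows from $V\subseteq E_{ps'}$. Suppose $t<n$, $q_0\in U\cap V$ and $(q_0,z_0)\in W_{pt}$.

Since $U$ meets $V^{t+1}$, there are $q_1\in U$ and $q_2\in V$ related by $W_{p,t+1}$ to the same value $z$. Let $z_1,z_2\in S_t$ be the intermediate values. By tameness, $m(z_0,z_1,z_2)$ is a neighbor of $z$. Hence $q=m(q_0,q_1,q_2)$ lies in $E_{p,t+1}$. All three $q_j$ lie in $E_{pt}$, two of them lie in $U$, and two lie in $V$. Thus $q\in U\cap V$, which proves (c).

Let $\mathcal U_p$ consist of those subsets of $S_p$ that have a depth and are the image of some $K_q$ under a walk from $q$ to $p$. It contains $K_p$ when $p\in Z$. By (a), images of members of $\mathcal U_{p+1}$ belong to $\mathcal U_p$, so $\mathcal U_0$ is non-empty.

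Any two members of $\mathcal U_p$ meet: apply the hypothesis to one walk followed by the reverse of the other. By (b) and (c), they meet inside $E_{pn}$. Their intersections with $E_{pn}$ are absorbing in $E_{pn}$. Put
$$X_p=E_{pn}\cap\bigcap_{U\in\mathcal U_p}U.$$
Lemma 5.2 gives $X_0\ne\emptyset$.

It remains to show that each $a\in X_p$, with $p<n$, has a neighbor in $X_{p+1}$. Let $U\subseteq S_{p+1}$ be its set of neighbors. By tameness, $U$ has depth $p+1$. It meets $E_{p+1,n}$ because $a\in E_{pn}$. It meets every $V\in\mathcal U_{p+1}$, because the image of $V$ belongs to $\mathcal U_p$ and so contains $a$. By (b) and (c), it meets each such $V$ inside $E_{p+1,n}$. Lemma 5.2 now gives $U\cap X_{p+1}\ne\emptyset$. ∎

**Corollary 5.6.** *Suppose a tame network is walk consistent, $|S_i|>1$, and every walk starting at $i$ has a total relation. Then $S_i$ can be restricted to a proper non-empty closed subset while preserving walk consistency.*

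**Proof:** Every walk from $i$ to $i$ has a subdirect relation, so it meets $K\times K$ for the set $K$ of Lemma 5.3. Given any walk that visits $i$, apply Lemma 5.5 to its unfolding, with $K$ at every copy of $i$. Its relation therefore remains non-empty when $S_i$ is restricted to $K$. ∎

### 5.3. Pruning unsupported values

For a binary relation $U\subseteq S\times Y$, let $\mathrm{rk}\,U$ be the number of distinct sets $U^{-1}(B)$ with $B\subseteq Y$. We have $\mathrm{rk}\,U=\mathrm{rk}\,U^{-1}$. Indeed, a set $X=U^{-1}(B)$ is determined by $U(S\setminus X)$, since it is the union of the sets $U^{-1}(y)$ with $y\notin U(S\setminus X)$. This gives one inequality, and symmetry gives the other.

**Lemma 5.7.** *Suppose a tame network is walk consistent. Let $U$ be the relation of a walk starting at $i$, and suppose every set $U^{-1}(y)$ is absorbing in $S_i$. Then restricting $S_i$ to $\mathrm{dom}\,U$ preserves walk consistency.*

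**Proof:** We use strong induction on $\mathrm{rk}\,U$, over all networks simultaneously.

Take any walk that visits $i$, and form its unfolding. Let $Z$ be the set of copies of $i$. We must find a solution of the unfolding whose values on $Z$ lie in $\mathrm{dom}\,U$.

To each $p\in Z$ attach a new leaf variable $y_p$, with domain $\pi_2U$, by an arc carrying $U$. The resulting network is tame, by the hypothesis on $U$ and Lemma 5.2. It is walk consistent, because each of its walks of positive length has the relation of a walk in the original network.

Restrict the leaf domains to non-empty closed sets $Y_p$ of minimum total size, subject to preserving walk consistency. Call this network $T$.

We claim that every walk of $T$ starting at a leaf $y_p$ has a total relation. Suppose not, and let $V$ be the relation of a shortest counterexample starting at $y_p$. We check that the induction hypothesis applies to $V$.

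- *Each $V^{-1}(z)$ is absorbing in $Y_p$.* Write $V=V'\circ R$, where $R$ is the last arc and $V'$ is total. Two elements of $V^{-1}(z)$ have $V'$-successors in $R^{-1}(z)$, and any third element of $Y_p$ has some $V'$-successor. By tameness, the majority of the three successors lies in $R^{-1}(z)$.
- *$\mathrm{rk}\,V<\mathrm{rk}\,U$.* The walk begins with the arc from $y_p$ to $p$. If $W$ is the relation of the rest, then $V(B)=W(U^{-1}(B))$ for all $B\subseteq Y_p$. Some $y\in Y_p$ has $V(y)=\emptyset$, although $U^{-1}(y)\ne\emptyset$. So $W$ maps the two distinct sets $U^{-1}(y)$ and $U^{-1}(\emptyset)$ to the same set. Hence $\mathrm{rk}\,V=\mathrm{rk}\,V^{-1}<\mathrm{rk}\,U$.

By induction, $Y_p$ can be restricted to its proper non-empty closed subset $\mathrm{dom}\,V$. This contradicts minimality and proves the claim.

By Corollary 5.6 and minimality, each $Y_p$ is a singleton $\{b_p\}$. Put $K_p=U^{-1}(b_p)$. Walk consistency of $T$, applied to walks between leaves, gives the hypothesis of Lemma 5.5. The unfolding therefore has a solution with $x_p\in K_p\subseteq\mathrm{dom}\,U$ for all $p\in Z$. ∎

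**Proof of Theorem 5.1:** One direction is Lemma 3.2. For the other, suppose there is no refutation path.

Let $S_i$ be the intersection of the sets $\pi_kR$ over all occurrences of $i$ in constraints, or $A$ if there are none. Edges with $k=l$ lead from any vertex $(i,B)$ to $(i,B\cap S_i)$. In particular, $S_i\neq\emptyset$.

For every constraint and every two distinct positions $k,l$, create an arc carrying the projection on those positions, restricted to $S_{i_k}\times S_{i_l}$. This network is tame by Lemma 5.2. If a walk from $i$ to $j$ has relation $W$, then $(j,W(S_i))$ is reachable from the source of the implication graph. The network is therefore walk consistent.

Restrict its domains to closed sets of minimum total size while preserving walk consistency. Lemma 5.7, applied to single arcs, shows that all arcs are total. Corollary 5.6 then shows that all domains are singletons.

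These values satisfy every unary and binary projection of every constraint. By the Baker–Pixley theorem, they satisfy the constraints. ∎

## 6. Problems certified by virtual arc consistency

**Proposition 6.1.** *Let $\Gamma$ be tractable. A CSP whose relations are optimal relations of $\Gamma$ has a solution if and only if it has no refutation path.*

**Proof:** Suppose there is no solution. With $\eta$ and $\mathbf A$ as in Section 4, replace each relation $R$ by the closed relation $\eta(R)\subseteq R$. The resulting CSP on $A$ has no solution. By Theorems 4.4 and 5.1, it has a refutation path. Replacing each vertex $(i,B)$ by $(i,\eta^{-1}(B))$ gives a refutation path of the original CSP. The converse is Lemma 3.2. ∎

**Theorem 6.2.** *For a finite language $\Gamma$ of finite-valued cost functions, the following are equivalent.*

1. *$\Gamma$ is tractable.*
2. *For every VCSP $P$ over $\Gamma$ with $\mathrm{opt}(P)>c_\varnothing$, Bool($P$) has a refutation path.*
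3. *Every virtual arc consistent VCSP $P$ over $\Gamma$ satisfies $\mathrm{opt}(P)=c_\varnothing$.*

**Proof:** 1 ⇒ 2: Bool($P$) has no solution. If one of its relations is empty, that constraint owns an edge from the source to the sink. Otherwise all its relations are optimal relations, and Proposition 6.1 applies.

2 ⇒ 3: This follows from Lemma 3.2.

3 ⇒ 1: Take $H_2$ from Lemma 4.1 and put $H=H_2-\min H_2$. Create one variable for each value $a$, and $d+1$ variables for each two-element set $\{a,b\}\subseteq D$.

For every way of selecting two of the $d+1$ variables for each such set, add a copy of $H$. Put the variable of $a$ in position $(a,a)$. Put the two selected variables of $\{a,b\}$ in positions $(a,b)$ and $(b,a)$, in either order.

The two binary projections are zero-cost tuples of $H$. They support the domains $\{a\}$ and $\{a,b\}$, so this VCSP is VAC. By assumption, some assignment makes every copy of $H$ zero.

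In each group of $d+1$ variables, two receive the same value. The copy of $H$ that selects these pairs exhibits a binary symmetric operation in $\mathcal C(\Gamma)$. By Theorem 2.3, $\Gamma$ is tractable. ∎

### 6.1. Reading off an optimal solution

For submodular functions, an optimal solution of a VAC instance is obtained by taking the largest remaining value of each domain [8]. The set-function construction of [12, 13] now gives such a rule for every tractable language.

**Corollary 6.3.** *If $\Gamma$ is tractable, there is a map $\gamma$ from the non-empty subsets of $D$ to $D$ such that*
$$\big(\gamma(\pi_1R'),\dots,\gamma(\pi_rR')\big)\in R$$
*for every optimal relation $R$ and every non-empty $R'\subseteq R$. In particular, if $P$ is over $\Gamma$ and $(S_i)$ is a supported family of Bool($P$), then $x_i=\gamma(S_i)$ is an optimal solution.*

**Proof:** The displayed conditions form a CSP whose variables are the non-empty subsets of $D$. Giving the variable $S$ the domain $S$ yields a supported family. By Lemma 3.2 and Proposition 6.1, every finite collection of the conditions is satisfiable. There are only finitely many maps $\gamma$, so one of them satisfies all the conditions. ∎

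The *basic linear program*, which is dual to that of OSAC, chooses a distribution $\mu_c$ on the tuples of each cost function $c$. These distributions must have a common marginal $\mu_i$ on each variable. The objective is to minimize the expected total cost.

**Corollary 6.4.** *Let $P$ be a VCSP over a tractable language, and let $\mu$ be any rational optimal solution of its basic linear program. Then $x_i=\gamma(\mathrm{supp}\,\mu_i)$ is an optimal solution of $P$.*

**Proof:** Let $L\le\mathrm{opt}(P)$ be the value of $\mu$, and let $N$ be a common denominator. Let $\Omega_i$ be the set of sequences of $N$ values with empirical distribution $\mu_i$. Let $\Omega_c$ be the set of sequences of $N$ tuples with empirical distribution $\mu_c$. Each member of $\Omega_c$ has, for each $i$ in the scope of $c$, a column in $\Omega_i$.

Build a VCSP with constant $c_\varnothing$ and variables $(i,\omega)$, for $\omega\in\Omega_i$. For each member of $\Omega_c$, apply $c/|\Omega_c|$ to the variables given by its columns.

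A column of a uniformly chosen member of $\Omega_c$ is uniform on $\Omega_i$. Every assignment of the new VCSP thus defines a feasible solution of the linear program with the same cost, and this cost is at least $L$. The $N$ assignments $(i,\omega)\mapsto\omega_k$ each have cost $L$, so they are minimizers.

The projection of these minimizers on $(i,\omega)$ is $\mathrm{supp}\,\mu_i$. By Corollary 6.3, the assignment $(i,\omega)\mapsto x_i$ also has cost $L$. This is the cost of $x$ in $P$. ∎

### 6.2. Bounds from one maximum flow

Suppose the minimum of each cost function has been moved into $c_\varnothing$. Let $\rho$ bound, for every cost function, the ratio of its largest value to its smallest non-zero value. Recall that $\kappa=r^24^d$.

**Theorem 6.5.** *If such a VCSP $P$ is over a tractable language, then*
$$\lambda(P)\ \le\ \mathrm{opt}(P)-c_\varnothing\ \le\ \kappa\rho\,\lambda(P).$$
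*For a fixed language and bounded arity, both a SAC transformation increasing $c_\varnothing$ by $\lambda(P)$ and an assignment of cost at most $c_\varnothing+\kappa\rho\lambda(P)$ can be found by one maximum flow computation on a graph of size $O(n+e)$, plus $O(n+e)$ operations.*

**Proof:** The first inequality and the transformation are given by Lemma 3.3.

Take a minimum cut, and let $Z$ be the set of cost functions that own an edge of it. Then $\sum_{c\in Z}\delta_c\le\kappa\lambda(P)$. After deleting these functions, no refutation path remains. By Proposition 6.1, some assignment gives cost zero to all remaining functions. Its cost in $P$ is at most
$$c_\varnothing+\rho\sum_{c\in Z}\delta_c\le c_\varnothing+\kappa\rho\lambda(P).$$
To find such an assignment, establish arc consistency on the remaining constraints and apply the fixed table $\gamma$. ∎

If the input is a $\Gamma$-sum for a fixed tractable $\Gamma$, then $\kappa\rho$ is bounded by a constant depending only on $\Gamma$, whatever the weights. With polynomially bounded integer weights, the randomized flow algorithm of [7] gives a running time of $(n+e)^{1+o(1)}$. If all costs are integers, the flow can be chosen so that every shifted cost is a multiple of $1/\kappa$.

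## 7. Discussion

### 7.1. Infinite costs and weaker operations

The following example is known [11]. On $\{-1,0,1\}$, consider the relations $x+y+z\ge1$ and $x+y+z\le-1$. Let $s_k$ return $1$ if the mean of its $k$ arguments is at least $1/3$, return $-1$ if the mean is at most $-1/3$, and return $0$ otherwise. These symmetric operations preserve both relations, so linear programming solves the corresponding CSP. Yet placing both constraints on the same three variables gives an arc consistent instance without a solution.

Thus Theorem 6.2 does not extend to all languages with infinite costs that linear programming solves. Moreover, $s_4$ is a near-unanimity operation: it returns $a$ whenever three of its arguments equal $a$. So the majority operation in Theorem 5.1 cannot be replaced by a near-unanimity operation of arity four.

The symmetric operations cannot be dropped either. Boolean disequality has a majority polymorphism, and two-coloring a triangle is arc consistent.

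### 7.2. Leaving the language

Theorem 6.2 concerns instances over $\Gamma$. A SAC transformation may produce functions that $\Gamma$ does not express, and the conclusion can then fail.

We give an example with bisubmodular functions, which form a tractable class. By [1], a function on $\{-1,0,1\}^n$ is bisubmodular if and only if it is submodular on each orthant and convex in each single coordinate.

Take 32 variables $x=(y,z)$, in two blocks of 16. Let $s^1,\dots,s^{16}$ be the rows of a Hadamard matrix of order 16 with its diagonal set to zero. Let $\mathcal T$ consist of the tuples $\pm(s^j,\mathbf e_j)$, where $\mathbf e_j$ is a unit vector. Distinct members of $\mathcal T$ have opposite non-zero entries in at least six positions.

Let $\nu(x,t)$ count the positions with $t_i\ne0$ and $x_i\ne t_i$, and put
$$f(x)=\|x\|_1-2\sum_{t\in\mathcal T}\max\{0,\,2-\nu(x,t)\}.$$
On each orthant, the subtracted terms are supermodular. When one coordinate varies, at most one of them is ever non-zero, and its second difference is at most $2$, which $\|x\|_1$ offsets. So $f$ is bisubmodular. Also $f(0)=0$, and $f\ge1$ elsewhere.

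The two bisubmodular cost functions $f(y,z)+4y_1+3$ and $f(z,y)-4y_1+3$ have minimum zero, and their sum has minimum $6$. A SAC transformation replaces them by
$$f(y,z)-\|y\|_1+\|z\|_1+2\qquad\text{and}\qquad f(z,y)-\|z\|_1+\|y\|_1+2,$$
with $c_\varnothing=2$. The first function is non-negative, since at most one $t$ contributes and $\nu(x,t)=0$ forces $\|z\|_1\ge1$. It vanishes on $\mathcal T$, which uses all three values in every position. The second function behaves in the same way with the blocks exchanged.

The transformed instance is therefore VAC, with lower bound $2$ and optimum $6$.

## 8. Conclusion

Among finite languages with finite costs, the tractable ones are exactly those for which virtual arc consistency certifies optimality on every instance over the language. For these instances a path suffices to refute a suboptimal bound. For each fixed tractable language, a single maximum flow closes a constant fraction of the initial gap.

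The constant in Theorem 6.5 is large, and we have not tried to optimize it. Nor does the theorem give an exact flow algorithm, since the first transformation may leave the language. A natural next question is whether successive flows can be chosen so that the guarantee survives iteration on every finite domain.
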